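# Targeted Random Projection with Repeated Screening: Optimal Posterior Contraction for Every Number of Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Targeted random projection (TARP) screens $p$ predictors once by their marginal utilities, compresses the survivors, and fits a Bayesian generalized linear model to $n$ observations. We show that it can be inconsistent under all the assumptions of its published contraction theorem. We then give a randomized screening rule that computes the utilities $T$ times. For coefficients of bounded $\ell_1$ norm and arbitrarily dependent bounded predictors, the resulting posterior contracts in squared Hellinger distance at rate
$$\min\{1/T,\;L^2/T^3\}+\sqrt{\log p/n},\qquad L=\log p/\log n .$$
For Gaussian predictors that share at most a fraction $\rho$ of their variance, the first term is multiplied by $\rho$. When $p$ exceeds a fixed power of $n$, both rates are optimal up to constants, for every $T$, among methods that use polynomially many projections and utilities accurate to the order of their sampling error. In particular, for polynomial $p$ and arbitrary dependence, order $(n/\log n)^{1/6}$ passes are necessary and sufficient for the minimax rate.

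**Some key words:** Bayesian; Dimension reduction; Lower bound; Posterior contraction; Screening.

**Short title:** TARP with Repeated Screening

## 1 Introduction

This paper concerns prediction of a response $y$ from strongly dependent predictors $x\in\mathbb R^p$ when $p\gg n$. The true coefficient vector may be dense, but it satisfies $\|\beta_0\|_1\le K$. The minimax squared prediction error is then of order $\sqrt{\log p/n}$ (Tsybakov, 2003; Raskutti et al., 2011). When $p$ is huge, the expensive operation is a *pass*, in which a marginal utility is computed for every predictor.

Two standard ways of reducing dimension are screening (Fan and Lv, 2008) and random projection (Maillard and Munos, 2009; Guhaniyogi and Dunson, 2015). Mukhopadhyay and Dunson (2020), henceforth MD, combine them in TARP. Their randomized independence screening (RIS) makes one pass, and is followed by a random projection (RIS-RP) or a principal component projection (RIS-PCR). Their main theorem asserts posterior contraction under conditions on the utilities. Parzer et al. (2023, 2024) refine the method by placing estimated coefficients in a sparse projection matrix. The risk comparison in their first paper concerns a matrix built from the true coefficients.

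The theorem of MD is false as stated (Result 1 below), because one pass can miss a predictor that matters only jointly with others. The natural remedy is to screen again on residuals. Greedy methods of this kind have optimization error $O(1/T)$ after $T$ passes (Barron et al., 2008; Sancetta, 2016), and accelerated mirror descent has error $O(\log p/T^2)$ (Nesterov, 2005). For polynomial $p$, these bounds reach the minimax rate after about $n^{1/2}$ and $n^{1/4}$ passes.

Cubic rates have recently appeared in optimization. Ouyang (2026), Martínez-Rubio et al. (2026) and Loginov et al. (2026) obtain $T^{-3}$ over the $\ell_1$ ball, in general up to logarithms. Those bounds scale with the Euclidean smoothness constant, which is at least $p/n$ for least squares with standardized columns. A corresponding exponent governs the number of matrix-vector products needed for matrix games (Kornowski and Shamir, 2025; Karmarkar et al., 2026; Wu and Fang, 2026). These works do not treat posteriors, and their lower bounds do not allow many projections between passes.

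We determine the optimal contraction rate for each number of passes, including its dependence on $p$ and, for Gaussian predictors, on the strength of dependence. Theorems 1 and 2 give exponential posterior bounds of the form stated by MD. They need none of MD's assumptions (A1)–(A3), (B1) and (B2), and they account for the use of the same data in screening and fitting. Theorem 3 is a matching lower bound.

Several ingredients are borrowed. Reweighting violated constraints is due to Clarkson (1995). The polynomial multiplier comes from Assadi et al. (2019), and Assadi (2024) uses a related counting argument for approximate matchings. Our lower bound combines the tridiagonal chain of first-order complexity theory (Nesterov, 2004) with hidden random sets, as in Balkanski and Singer (2018).

## 2 The Proposed Method

The data $\mathcal D^n$ are $n$ independent copies $(y_i,x_i)$ of $(y,x)$. The design matrix is $X$, with columns $X_j$. Write $\langle u,v\rangle_n=u'v/n$, with norm $\|\cdot\|_n$. Given $x$, the response has density $f_0=f_{\beta_0}$, where
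$$f_\beta=f(\cdot\mid x'\beta),\qquad f(y\mid h)=\exp\{ya(h)+b(h)\},\quad h\in\mathbb R,$$
with respect to a fixed nondegenerate measure. As in MD's theory, the dispersion is known, $a$ and $b$ are continuously differentiable, and $a'$ does not vanish. We take $a'>0$ without loss of generality. The mean $\mu(h)=-b'(h)/a'(h)$ then has a continuous positive derivative.

*Priors.* Given an $m_n\times p$ matrix $R$, we set $\beta=R'\theta$ with $\theta\sim N(0,\sigma_\theta^2I)$. The posterior $\pi\{\cdot\mid\mathcal D^n\}$ is the ordinary one, computed from all the data with $R$ held fixed.

### 2.1 Marginal Utilities

Screening uses a loss $\ell(y,h)$ that is convex in $h$ and has a $\kappa$-Lipschitz derivative $\ell'$ in $h$. The loss is specified in Section 3. Put $F(\beta)=n^{-1}\sum_i\ell(y_i,x_i'\beta)$.

For a set $S$ of predictors, let $\hat\beta_S$ minimize $F_\lambda(\beta)=F(\beta)+\lambda\|\beta\|_1$ among vectors supported on $S$. The residuals, utilities and excess utilities at $S$ are
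$$u_i=-\ell'(y_i,x_i'\hat\beta_S),\qquad r_j=\langle X_j,u\rangle_n,\qquad \nu_j=(|r_j|-\lambda)_+ .$$
A pass returns numbers $\tilde r_j$ with $|\tilde r_j-r_j|\le\tau$ for all $j$. Exact computation is a special case.

### 2.2 Choices of Tuning Parameters

Throughout, $n\le p\le e^n$, and
$$L=\frac{\log p}{\log n},\qquad \tau_n=\sqrt{\frac{\log p}{n}},\qquad g_t=\min\Big\{\frac1t,\frac{L^2}{t^3}\Big\}.$$
The inputs are the number of passes $T\ge1$, a tolerance $\tau\in[\tau_n,1]$, a dependence parameter $\rho\in[0,1]$, and constants $\alpha\in(0,1)$ and $\Lambda>0$. The defaults are $\tau=\tau_n$ and $\rho=1$. The target rate is
$$\varepsilon_n^2=\max\{\rho g_T,\tau\}.\tag{1}$$
We replace $\rho$ by $\max\{\rho,\tau\}$. We also lower $T$ to the first $t$ with $\rho g_t\le\tau$, if that is smaller. Neither change affects (1). Finally, set
$$\eta_t=\max\{\rho g_t,\tau\},\qquad \lambda=\Lambda\varepsilon_n^2,\qquad k=\lceil1/\rho\rceil,\qquad N=\lceil n^{1+\alpha}\varepsilon_n^2/\log p\rceil .$$

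### 2.3 Computational Algorithm and Complexity

Start with $S=\emptyset$ and weights $q_j=1$. For $t=1,\dots,T$, carry out the following steps.

1. If $t\ge2$, draw $N$ indices independently with probabilities proportional to $q_j$, and compute $\nu_j$ for these indices only. If some have $\nu_j>\eta_t$, add one of them to $S$, refit, and repeat this step.
2. Make a pass. If $t\ge2$, *flag* every $j$ with $|\tilde r_j|>\lambda+2\eta_t$, and multiply its weight by $n^\alpha$.
3. Add to $S$ the $k$ indices with the largest $|\tilde r_j|$, and refit.

Each pass costs $O(np)$. We show below that, with high probability, the other steps read only $O(n^{1+\alpha})$ columns in total. They solve $O(\varepsilon_n^{-2})$ convex problems, each in $O(\varepsilon_n^{-2})=O(\sqrt n)$ variables.

### 2.4 Choice of Projection Matrix

Let $S$ be the final set and $\hat\beta=\hat\beta_S$. Obtain $\tilde\beta$ by rounding the entries of $\hat\beta$ toward zero to multiples of $n^{-2}$. The columns of $R$ outside $S$ are zero. The remaining block $R^*$ may be chosen in either of two ways.

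**Sparse random projection.** Take any $m_n\ge1$. Column $j$ has the entry $\tilde\beta_j$ in a random row and zeros elsewhere. This form is due to Parzer et al. (2023).

**Full-rank projection.** Take any $R^*$, possibly data dependent, with $I\preceq R^{*\prime}R^*\preceq n^2I$. This includes MD's principal component matrix with $m_n=|S|$. It also includes their three-point random matrix with $m_n$ a large constant multiple of $|S|$, redrawn until the inequality holds (Vershynin, 2012, Theorem 5.39).

## 3 Theory on Predictive Accuracy

*Measures of closeness.* Let
$$H^2(h,h')=\int\big\{f(y\mid h)^{1/2}-f(y\mid h')^{1/2}\big\}^2,\qquad d^2(f_\beta,f_0)=E_xH^2(x'\beta_0,x'\beta).$$
Thus $d$ is the out-of-sample Hellinger distance used by MD.

The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on the response family and on the fixed quantities $K,M,\kappa,\alpha,\Lambda,\sigma_\theta,A$. The same is true of the threshold implicit in "sufficiently large $n$".

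### 3.1 The Case with Bounded Predictors

**Assumption (C1)** $|x_j|\le M$ for all $j$.

Let $\bar\mu$ equal $\mu$ on $[-KM,KM]$, and extend it continuously with slope one. We screen with $\ell(y,h)=\int_0^h\bar\mu-yh$ and $\rho=1$.

**Theorem 1.** *Suppose that (C1) holds and $\|\beta_0\|_1\le K$, and let $\Lambda$ be a sufficiently large constant. For all sufficiently large $n$, all $T\ge1$, and either choice of projection,*
$$P_{f_0}\Big[\pi\{d(f,f_0)>C\varepsilon_n\mid\mathcal D^n\}>e^{-n\varepsilon_n^2}\Big]\le e^{-n\varepsilon_n^2},\tag{2}$$
*where $\varepsilon_n^2=\max\{g_T,\tau\}$. The probability includes the randomness of the algorithm.*

The theorem covers every response family of Section 2, including the Poisson family, and every dependence structure. The next result shows why the screening step had to change.

**Result 1.** *There is a normal linear model with standardized bounded predictors that satisfies all hypotheses of Theorems 1 and 2 of MD with $\varepsilon_n^2=n^{-1/2}$, but in which RIS-RP and RIS-PCR both have $\pi\{d(f,f_0)>1/10\mid\mathcal D^n\}=1$ with probability tending to one.*

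The gap in MD's proof is in the prior mass condition of Jiang (2007). They bound the prior probability that two linear predictors are close at one value of $x$. The condition requires closeness on average over $x$.

### 3.2 The Case with Gaussian Predictors

**Assumption (C2)** $x\sim N(0,\Sigma)$ with unit variances, and $\Sigma=\Psi+\Gamma$. Here $\Psi$ and $\Gamma$ are positive semidefinite, $\Psi$ is diagonal, and $\max_j\Gamma_{jj}\le\rho$.

In factor analysis, $\Gamma_{jj}$ is called the communality of $x_j$. The rank of $\Gamma$ is unrestricted, so every correlation matrix satisfies (C2) with $\rho=1$.

**Assumption (C3)** For every $y$, the function $\ell(y,h)=-\log f(y\mid h)$ is convex in $h$, with $\kappa$-Lipschitz derivative.

This replaces MD's (B3). It holds for normal, logistic and probit regression. We screen with this loss.

**Theorem 2.** *Suppose that (C2) and (C3) hold and $\|\beta_0\|_1\le K$, and let $\Lambda$ be a sufficiently large constant. For all sufficiently large $n$, all $T\ge1$, and either choice of projection, (2) holds with $\varepsilon_n^2=\max\{\rho g_T,\tau\}$.*

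### 3.3 Optimality

Fix an integer $A\ge2$. A *$(T,A)$-procedure* sees all the responses and may use randomization and unlimited computation. It learns about $X$ through two operations, chosen adaptively and in any order.

- It may make $n^A$ **projections**. It chooses $v\in\mathbb R^p$ and receives $Xv$ exactly.
- It may make $T$ **passes**. It chooses any $u\in\mathbb R^n$ and receives every $\langle X_j,u\rangle_n$ with error at most $6\tau_n\|u\|_n$. We call such answers *admissible*.

It returns a matrix $R$ with at most $n^A$ rows and an arbitrary distribution $\pi\{\cdot\mid\mathcal D^n\}$ for $\theta$.

As in the statistical query model (Kearns, 1998), the errors may be adversarial. Their size is that of the largest sampling error among $p$ independent correlations. RIS-RP uses these operations with $T=1$, even when polynomially many projection matrices are pooled.

**Theorem 3.** *Consider the setting of Theorem 2, or that of Theorem 1 with $M\ge3$ and $\rho=1$.*

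*(a) Let $n$ be sufficiently large and $n^{A+6}\le p\le e^n$. For every $T\ge1$ and every $(T,A)$-procedure, there are a standardized predictor distribution in that setting, a vector with $\|\beta_0\|_1\le K$, and admissible answers such that*
$$E\,\pi\{d^2(f,f_0)\le c\max(\rho g_T,\tau_n)\mid\mathcal D^n\}\le1/4 .$$

*(b) The method of Section 2, with a sparse projection, $m_n\le n$ and $\tau=\min\{1,C\tau_n\}$, yields a $(T,2)$-procedure for which*
$$E\,\pi\{d^2(f,f_0)>C\max(\rho g_T,\tau_n)\mid\mathcal D^n\}\to0,$$
*uniformly over the setting and over admissible answers.*

## 4 Discussion of Results

In the range of Theorem 3, the number of passes needed for the minimax rate has exact order
$$1+\min\{\rho/\tau_n,\ (L^2\rho/\tau_n)^{1/3}\}.$$
For $\rho=1$ and polynomial $p$, this is $(n/\log n)^{1/6}$.

For Gaussian predictors, the theorem also determines when MD's single pass is enough. Suppose that $\log p=o(n)$. Uniform consistency is possible with one pass exactly when $\rho\to0$. The minimax rate is possible with one pass exactly when $\rho=O(\tau_n)$.

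Ranking alone cannot replace the random draws in Step 1. Take $2T$ independent standardized variables with coefficients $K/(2T)$, and repeat each in $Tn$ consecutive columns. Suppose that each pass retains a fixed number, at most $n$, of the highest-ranked new columns, with ties broken by index. Each pass then finds at most one new variable, and the mean squared error of the linear predictor remains at least $K^2/(4T)$.

The results have some limits. Tuning uses upper bounds on $K$, $M$ and $\rho$. The lower bound does not cover smaller $p$ or exact passes. It counts passes rather than running time, so it does not apply to methods that read one row at a time, such as that of Juditsky and Nemirovski (2000). We have not studied finite-sample performance.

## 5 Appendix

Write $\varepsilon=\varepsilon_n$ and $\mathcal L(\beta)=\sum_i\log(f_\beta/f_0)(y_i\mid x_i)$. Call an event *likely* if its probability is at least $1-Ce^{-2n\varepsilon^2}$. The choices in Section 2.2 give
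$$\frac{\log p}{\varepsilon^2}\le n\varepsilon^2,\qquad \varepsilon^2\le\rho,\qquad \rho g_t\le\eta_t\le8\rho g_t\ \ (t\le T),\qquad kT\le\frac{16}{\varepsilon^2}.\tag{3}$$

### 5.1 Some Useful Results

We have $b=-\psi\circ a$, where the log-partition function $\psi$ is smooth on the open interval $a(\mathbb R)$ and $\psi''>0$. Under (C1), the errors $e_i=y_i-\mu(x_i'\beta_0)$ therefore satisfy
$$\log E(e^{te_i}\mid x_i)\le Ct^2\qquad(|t|\le c).\tag{4}$$
In that setting the slope of $\bar\mu$ is bounded below, so
$$n\{F(\beta_0+v)-F(\beta_0)\}\ge\sum_i\{c(x_i'v)^2-e_i\,x_i'v\}.\tag{5}$$

**Lemma 1.** *(a) $H^2(h,h')$ is continuous and strictly increases as $h'$ moves away from $h$. The Kullback–Leibler divergence satisfies $H^2\le \mathrm{KL}\le C(h-h')^2$ on bounded sets, and everywhere under (C3).*

*(b) Let $W=x'(\beta-\beta_0)$. If $EW^4\le4(EW^2)^2$ and $E(x'\beta_0)^2\le K^2$, then $d^2(f_\beta,f_0)\ge c\min\{EW^2,1\}$.*

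*Proof.* We have
$$1-\tfrac12H^2(h,h')=\exp\Big\{\psi\Big(\frac{a(h)+a(h')}2\Big)-\frac{\psi(a(h))+\psi(a(h'))}2\Big\}.$$
Since $\psi''>0$, this gives the monotonicity. It also gives $H^2\ge c\min\{(h-h')^2,1\}$ for $|h|\le6K$. The bounds on KL follow by expanding $\psi$, or $\ell$ under (C3).

For (b), the Paley–Zygmund inequality gives $P(W^2\ge EW^2/2)\ge1/16$, while $P(|x'\beta_0|>6K)\le1/36$. ∎

The fourth-moment condition in (b) holds for sums of independent centered variables with kurtosis at most 4.

The next lemma removes the need for a sieve or for growth conditions on $a$ and $b$. Its proof uses Vapnik–Chervonenkis symmetrization. Baraud and Chen (2024) make related use of VC theory in exponential families.

**Lemma 2.** *Let $1\le s\le p$ and $z\ge16$. Let $\mathcal A$ be the set of $s$-sparse $\beta$ with $d^2(f_\beta,f_0)\ge2z/n$, and put $\mathcal N=(17n^2p)^s$. There is an event $\Omega$ such that*
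$$P(\Omega^c)\le3\mathcal Ne^{-z/72},\qquad E\{1_\Omega e^{\mathcal L(\beta)}\}\le e^{-z/8}\quad\text{for all }\beta\in\mathcal A.$$

*Proof.* Let $\phi_\beta(x)=\lfloor nH^2(x'\beta_0,x'\beta)\rfloor/n\in[0,2)$. Let $\bar h_\beta(x)$ be the point between $x'\beta_0$ and $x'\beta$ at which $H^2(x'\beta_0,\cdot)$ equals $\phi_\beta(x)$.

For fixed $x$, both quantities are determined by comparing $x'\beta$ with at most $4n$ thresholds. An arrangement of $m$ hyperplanes in $\mathbb R^s$ has at most $(2m+1)^s$ faces. Hence the $s$-sparse vectors produce at most $\mathcal N$ patterns of $(\phi_\beta,\bar h_\beta)$ on any $2n$ points.

Put $Z_\beta=\sum_i\phi_\beta(x_i)$, and let $Z'_\beta$ be the same sum over an independent sample. For $\beta\in\mathcal A$ we have $EZ_\beta\ge z$ and $\operatorname{var}Z_\beta\le2EZ_\beta$. Chebyshev's inequality gives $P(Z'_\beta\ge z/2)\ge1/2$. Let $\Omega_1$ be the event that $Z_\beta>z/4$ for all $\beta\in\mathcal A$. Then
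$$P(\Omega_1^c)\le2P\big\{\exists\beta\in\mathcal A:\ Z'_\beta-Z_\beta\ge\tfrac13(Z'_\beta+Z_\beta),\ \ Z'_\beta+Z_\beta\ge z/2\big\}.$$
Swap corresponding members of the two samples at random. The squared paired differences sum to at most $2(Z'_\beta+Z_\beta)$. Hoeffding's inequality therefore bounds the probability for each pattern by $e^{-z/72}$. Thus $P(\Omega_1^c)\le2\mathcal Ne^{-z/72}$.

Now fix $X\in\Omega_1$. For each pattern arising from $\mathcal A$, take the likelihood ratio test, with threshold one, of $(x_i'\beta_0)_i$ against $(\bar h_\beta(x_i))_i$. Both error probabilities are at most $\prod_i\{1-\phi_\beta(x_i)/2\}\le e^{-z/8}$.

The test statistic is $\sum_iy_i\{a(\bar h_\beta(x_i))-a(x_i'\beta_0)\}$. By the monotone likelihood ratio property, each summand is stochastically at least as large under $\beta$ as under $\bar h_\beta$. So the type II bound also holds under $\beta$. Let $\Omega$ be the event that $\Omega_1$ holds and no test rejects. A union bound and a change of measure give the two claims. ∎

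**Lemma 3.** *In the setting of Theorem 1 or 2, the following hold on a likely event.*

*(a) $\|Xv\|_n\le C\|v\|_2$ for all $k$-sparse $v$.*

*(b) For all $v$,*
$$F(\beta_0+v)-F(\beta_0)\ge c_*\min\{\|v\|_2^2,1\}-C_0\varepsilon^2(1+\|v\|_1).$$
*Here $C_0$ does not depend on $\Lambda$. The number $c_*$ is a positive constant if $\rho\le1/2$, and is zero otherwise.*

*(c) The set $S_1$ selected by the first pass satisfies $\|\beta_{0,S_1^c}\|_2^2\le C\rho$.*

*Proof of (a).* Under (C1), $k=1$ and the claim is immediate. Under (C2), each $k\times k$ principal submatrix of $\Sigma$ has norm at most $1+\rho k\le3$. An $n\times k$ standard Gaussian matrix has norm above $4\sqrt n+\sqrt k$ with probability at most $e^{-9n/2}$. Since $k\log p\le2n\rho\le2n$, a union bound applies.

*Proof of (b).* We use Maurey's sampling argument. For an integer $m\ge1$, let $\mathcal V_m$ consist of the averages of $m\lceil\varepsilon^{-2}\rceil$ vectors, each equal to zero or to $\pm m$ times a coordinate vector. By (3), $\log|\mathcal V_m|\le4mn\varepsilon^2$.

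If $\|v\|_1\le m$, independent sampling gives a random $\tilde v\in\mathcal V_m$ with mean $v$ such that
$$E\|\tilde v-v\|_2^2\le m\varepsilon^2,\qquad EF(\beta_0+\tilde v)\le F(\beta_0+v)+Cm\varepsilon^2.\tag{6}$$
These expectations are over $\tilde v$ only. The second bound uses smoothness and (a).

Under (C1), equations (4) and (5) give $E\exp[-cn\{F(\beta_0+v)-F(\beta_0)\}]\le1$ for $v\in\mathcal V_1$, when $c$ is small. A union bound and (6) give $F(\beta_0+v)-F(\beta_0)\ge-C\varepsilon^2$ for all $\|v\|_1\le1$. Convexity along rays then gives (b).

Under (C3),
$$E\exp[-\tfrac n2\{F(\beta)-F(\beta_0)\}]=\{1-d^2(f_\beta,f_0)/2\}^n.$$
Hence, except with probability $\sum_me^{-2mn\varepsilon^2}$,
$$F(\beta_0+v)-F(\beta_0)\ge d^2(f_{\beta_0+v},f_0)-12m\varepsilon^2\qquad\text{for all }m\text{ and }v\in\mathcal V_m .$$
If $\rho\le1/2$, then $\Sigma\succeq I/2$, and Lemma 1 bounds this $d^2$ below by $c\min\{\|v\|_2^2,1\}$. For general $v$, apply (6) with $m=\lfloor\|v\|_1\rfloor+1$, and use
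$$\min\{\|v\|_2^2,1\}\le2\min\{\|\tilde v\|_2^2,1\}+2\|\tilde v-v\|_2^2 .$$

*Proof of (c).* The claim is trivial if $\rho=1$ or $\beta_0=0$, so assume (C2), (C3), $\rho<1$ and $\beta_0\ne0$. Put $h_0=x'\beta_0$ and $u=-\ell'(y,0)$.

Smoothness gives $E\{e^{-t\ell'(y,h_0)}\mid x\}\le e^{\kappa t^2/2}$ and $|u+\ell'(y,h_0)|\le\kappa|h_0|$. So $u$ has bounded sub-Gaussian norm. Since $x$ is Gaussian, $E(xu)=\vartheta\Sigma\beta_0$, where
$$\vartheta=a'(0)\,E[h_0\{\mu(h_0)-\mu(0)\}]/Eh_0^2\in[c,\kappa].$$
The lower bound holds because $h\{\mu(h)-\mu(0)\}\ge ch^21\{|h|\le K\}$ and $h_0$ is centered normal with variance at most $K^2$. We also have $\|\Sigma\beta_0-\beta_0\|_\infty\le K\rho$.

For a $k$-sparse unit vector $v$, the variable $(v'x)u$ has bounded sub-exponential norm. Apply Bernstein's inequality on $1/2$-nets of all $k$-dimensional coordinate spheres. These contain at most $(5p)^k\le e^{Cn\rho}$ points. Since $\tau\le\rho$, with probability at least $1-e^{-2n\rho}$ the first pass satisfies
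$$\max_{|J|\le k}\|(\tilde r-\vartheta\beta_0)_J\|_2\le C\sqrt\rho .$$

Let $J$ index the $k$ largest $|\beta_{0j}|$, so that $\|\beta_{0,J^c}\|_2\le K\sqrt\rho$. By the definition of $S_1$, $\|\tilde r_{J\setminus S_1}\|_2\le\|\tilde r_{S_1\setminus J}\|_2$. Therefore $\|\beta_{0,J\setminus S_1}\|_2\le\|\beta_{0,J^c}\|_2+C\sqrt\rho$, which proves (c). ∎

The next lemma is the central step. No predictor can be flagged more than $O(L)$ times, so most passes flag only a small part of the true coefficient mass. If the fit is still poor at such a pass, the leading utilities must be large, and Step 3 makes large progress.

**Lemma 4.** *Let $\Lambda\ge2C_0$. On a likely event, $|S|\le C/\varepsilon^2$, Step 1 makes at most $C/\varepsilon^2$ draws of $N$ indices, $\|\hat\beta\|_1\le C$, and*
$$F(\hat\beta+v)-F(\beta_0)\le C\varepsilon^2\qquad\text{whenever }\|v\|_1\le\varepsilon.\tag{7}$$

*Proof.* Fix data in the event of Lemma 3. By part (b), $F_\lambda$ is coercive, so all the fits exist. Put $\Delta(S)=F_\lambda(\hat\beta_S)-F_\lambda(\beta_0)$. This does not increase as $S$ grows. Let $\Delta_t$ be its value at the end of stage $t$.

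*Basic inequalities.* With $v=\hat\beta_S-\beta_0$, Lemma 3(b) gives
$$\Delta(S)\ge c_*\min\{\|v\|_2^2,1\}+\tfrac\lambda2\|v\|_1-(2K+1)\lambda.\tag{8}$$
The optimality conditions give $\nu_j=0$ on $S$ and $r'\hat\beta_S=\lambda\|\hat\beta_S\|_1$. By convexity,
$$\Delta(S)\le r'\beta_0-\lambda\|\beta_0\|_1\le\sum_j|\beta_{0j}|\nu_j.\tag{9}$$
If $|J|\le k$, move each coordinate $j\in J$ by a small constant times $\operatorname{sign}(r_j)\nu_j$. Smoothness and Lemma 3(a) give
$$\Delta(S\cup J)\le\Delta(S)-c\sum_{j\in J}\nu_j^2.\tag{10}$$
Smoothness also gives, for all $\beta$ and $v$,
$$F(\beta+v)+F(\beta-v)\le2F(\beta)+\kappa\|Xv\|_n^2.\tag{11}$$

Splitting $v$ into blocks of $k$ coordinates, in decreasing order of magnitude, shows that $\|Xv\|_n\le C(\|v\|_2+\sqrt\rho\|v\|_1)$. Apply (11) with $\beta=\beta_0$ and $v=-\beta_{0,S_1^c}$, and use Lemma 3(b) and (c). This gives $\Delta_1\le C\rho$. Taking $v=-\beta_0$ instead gives $\Delta(\emptyset)\le C$.

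*Counting flags.* By (8) and (10), the number of draws in Step 1 is at most $T+C/\tau^2$. It is therefore at most a nonrandom integer $n_1\le Cn$.

Just before draw $i$, let $\varpi_i$ be the sampling probability of the set $\{j:\nu_j>\eta_t\}$. Let $I_i$ indicate that all $N$ indices miss this set, with $I_i=0$ after termination. Given the past, $P(I_i=1)\le e^{-N\varpi_i}$. Hence
$$E\{(e^{N\varpi_i}/n_1)^{I_i}\mid\text{past}\}\le1+1/n_1 .$$
The product of these variables over $i\le n_1$ has mean at most $e$. Since $\sum_iI_i=T-1$, Markov's inequality and (3) show that, with probability at least $1-e^{-2n\varepsilon^2}$,
$$N\sum_iI_i\varpi_i\le T\log n_1+1+2n\varepsilon^2\le Cn\varepsilon^2 .$$

Every index flagged at stage $t$ has $\nu_j>\eta_t$. The final total weight is therefore at most $p\exp(n^\alpha\sum_iI_i\varpi_i)\le p^C$. Each flag multiplies a weight by $n^\alpha$, so no index is flagged more than $CL$ times. Let $W_t$ be the set flagged at stage $t$, and put $\delta_t=\|\beta_{0,W_t}\|_1$. Then
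$$\sum_{i=2}^t\delta_i\le C\min\{t,L\}.\tag{12}$$

*Progress in one pass.* Consider a pass $t\ge2$, and let $\Delta$ be the value just before it. Let $J$ be the set chosen in Step 3, and put $D=\sum_{j\in J}\nu_j^2$.

Outside $W_t$ we have $\nu_j\le3\eta_t$. Outside $J$ we have $\nu_j\le\sqrt{D/k}+2\eta_t$. On $W_t\cap J$ we use the Cauchy–Schwarz inequality. Then (9) gives
$$\Delta\le3K\eta_t+\delta_t\sqrt{\rho D}+\|\beta_{0,W_t}\|_2\sqrt D .$$

Suppose that $\Delta\ge6K\eta_t$. If $\rho>1/2$, then $\|\beta_{0,W_t}\|_2^2\le2\rho\delta_t^2$. If $\rho\le1/2$, then (8) and $W_t\cap S=\emptyset$ give $\|\beta_{0,W_t}\|_2^2\le C\Delta$. In both cases $\Delta^2\le CD(\rho\delta_t^2+\Delta)$. If also $\Delta_t>0$, then (10) yields
$$\frac1{\Delta_t}-\frac1\Delta\ge\frac{c}{\rho\delta_t^2+\Delta}.\tag{13}$$

*The rate.* Let $t\ge2$, and suppose that $\Delta_t>48K\eta_t$. For $i\in(t/2,t]$ we have $\eta_i\le8\eta_t$, so (13) applies at each such pass. By (12), at least $t/4$ of these passes have $\delta_i\le C\min\{t,L\}/t$, and hence $\rho\delta_i^2\le Ct\eta_t$. Summing (13) over them gives
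$$1/\Delta_t\ge ct/(t\eta_t+\Delta_{\lfloor t/2\rfloor}).$$
Thus, in all cases,
$$\Delta_t\le C_1\{\eta_t+(\Delta_{\lfloor t/2\rfloor})_+/t\}.$$
For $t\le54C_1$ we have $\Delta_t\le\Delta_1\le Ct^3\eta_t\le C\eta_t$. For larger $t$, use $\eta_{\lfloor t/2\rfloor}\le27\eta_t$ and induction. We conclude that $\Delta_t\le C\eta_t$ for every $t\le T$.

*The size of $S$.* Let $t<T$ be a power of two. During the stages in $(t,\min\{2t,T\}]$, the total decrease of $\Delta$ is at most $C\eta_t$, by (8). Each addition in Step 1 decreases it by at least $c\eta_t^2$. So these stages contain at most $C/\eta_t$ such additions.

Since $g_{2t}\le g_t/2$, these bounds sum to at most $C/\varepsilon^2$, by (3). Step 3 adds at most $kT\le16/\varepsilon^2$ indices. Every draw either adds an index or ends Step 1, which bounds the number of draws.

Finally, $\Delta_T\le C\varepsilon^2$ and (8) give $\|\hat\beta\|_1\le C$ and $F(\hat\beta)-F(\beta_0)\le C\varepsilon^2$. Apply (11) at $\hat\beta$, and bound $F(\hat\beta-v)$ below by Lemma 3(b). This proves (7). ∎

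### 5.2 Proof of Theorems 1 and 2

Let $s=\lceil C/\varepsilon^2\rceil$ be the bound on $|S|$ from Lemma 4. Let $\mathcal G$ be the set of $s$-sparse vectors in $n^{-2}\mathbb Z^p$ that obey the norm bound of that lemma. Then $\log|\mathcal G|\le Cn\varepsilon^2$. On the event of Lemma 4, $\tilde\beta\in\mathcal G$ and $\|\tilde\beta-\hat\beta\|_1\le1/n$.

Write $\Pi$ for the prior law of $R'\theta$, and put $\mathcal U=\{\beta:\|\beta-\tilde\beta\|_1\le1/n\}$.

*Bounding the likelihood.* We claim that, on a likely event,
$$\inf_{\beta\in\mathcal U}\mathcal L(\beta)\ge-Cn\varepsilon^2.\tag{14}$$
Under (C3), this follows directly from (7).

Under (C1), fix $\beta\in\mathcal G$ and put $z_i=x_i'(\beta-\beta_0)$, which is bounded. We have
$$-\mathcal L(\beta)=\sum_i\big[\mathrm{KL}(x_i'\beta_0,x_i'\beta)-e_i\{a(x_i'\beta)-a(x_i'\beta_0)\}\big].$$
By Lemma 1 and (5), a sufficiently large constant $C_2$ satisfies
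$$-\mathcal L(\beta)-C_2n\{F(\beta)-F(\beta_0)\}\le\sum_i(e_i\zeta_i-z_i^2),$$
where $\zeta_i$ is a function of $x_i$ with $|\zeta_i|\le C|z_i|$. By (4), $E\exp\{c\sum_i(e_i\zeta_i-z_i^2)\}\le1$ for small $c$. A union bound over $\mathcal G$ and (7) now give $\mathcal L(\tilde\beta)\ge-Cn\varepsilon^2$ on a likely event.

Equation (4) also gives $\sum_i|y_i|\le Cn$ with probability at least $1-e^{-2n}$. In that case $\mathcal L$ varies by at most $C$ on $\mathcal U$. This proves (14).

*Bounding the denominator.* For the sparse projection, $R'\theta\in\mathcal U$ whenever $|\theta_i-1|\le n^{-2}$ for each of the at most $s$ nonzero rows.

For the full-rank projection, consider the cube in $\mathbb R^S$ of half-width $n^{-2}$ around $\tilde\beta$. It lies in $\mathcal U$, and the prior density on it is at least $c(c/n)^{|S|}$.

In both cases $\Pi(\mathcal U)\ge n^{-Cs}$. With (14), this gives
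$$\int e^{\mathcal L}\,d\Pi\ge e^{-Cn\varepsilon^2}.\tag{15}$$

*Bounding the numerator.* The prior $\Pi$ depends on the data, so we dominate it by a nonrandom measure $\Pi^*$.

For the sparse projection, $\Pi$ is determined by $\tilde\beta\in\mathcal G$ and a partition of its support. Let $\Pi^*$ be the sum of these at most $|\mathcal G|s^s$ laws.

For the full-rank projection, comparing densities gives $\Pi\le n^{|S|}N(0,\sigma_\theta^2n^2I_S)$. Let $\Pi^*$ be the sum of the right side over all $S$ with $|S|\le s$.

In both cases $\Pi\le\Pi^*$, the measure $\Pi^*$ is carried by $s$-sparse vectors, and its total mass is at most $e^{Cn\varepsilon^2}$. Apply Lemma 2 with $z=C_3n\varepsilon^2$. For large $C_3$ the event $\Omega$ is likely. By Fubini's theorem and Markov's inequality, so is the event
$$\int_{\mathcal A}e^{\mathcal L}\,d\Pi^*\le e^{(C+2-C_3/8)n\varepsilon^2}.$$
Divide by (15) and take $C_3$ large. The posterior mass of $\{d^2\ge2C_3\varepsilon^2\}$ is then at most $e^{-n\varepsilon^2}$. The exceptional probability is at most $Ce^{-2n\varepsilon^2}\le e^{-n\varepsilon^2}$, because $n\varepsilon^2\ge\sqrt n$. ∎

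### 5.3 Proof of Theorem 3

A *basic variable* means a random sign in the bounded setting and a standard normal variable in the Gaussian setting.

*The term $\tau_n$ in (a).* This is the usual Fano argument. Let the predictors be independent basic variables, and answer passes exactly. Put $s=\lceil1/\tau_n\rceil$, and form $s$ groups of $\lfloor p/s\rfloor$ predictors. Consider the vectors that have one entry $c_1/s$ in each group and are otherwise zero, where $c_1\le\min\{K,1\}$.

A greedy packing gives at least $p^{s/5}$ such vectors that differ pairwise in at least $s/2$ groups. By Lemma 1, their pairwise squared Hellinger distances are at least $cc_1^2/s$. Each data distribution has divergence at most $Cnc_1^2/s\le Cc_1^2s\log p$ from the one with $\beta=0$. For small $c_1$, Fano's inequality bounds the average probability of identifying the vector by $1/4$. Applying this to a draw from $\pi\{\cdot\mid\mathcal D^n\}$ gives the bound $c\tau_n$.

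For the rest of (a), assume that $\rho g_T\ge\tau_n$. Then $T\le\rho\sqrt n$.

*Constructing the design.* Set
$$q=n^{-A-3},\quad l=\min\{T+1,\lfloor L/(A+6)\rfloor\},\quad G=\lceil(T+1)/l\rceil,\quad B=Gl,\quad\sigma=\frac1{2\sqrt n}.$$
Divide the predictors into $G$ pools of nearly equal size. Divide the *levels* $1,\dots,B$ into $G$ consecutive runs of length $l$, one for each pool.

Give each predictor $j$ an independent Bernoulli$(q)$ label $\omega_{ij}$ at every level $i$ of its pool. Define $\chi_i\in\mathbb R^p$ to be zero outside the pool of level $i$. Inside that pool, set
$$\chi_{ij}=(\omega_{ij}-q)\prod_{i'<i}\omega_{i'j},$$
where the product runs over the earlier levels of the same pool.

Let $U_0,\dots,U_{B-1},V_1,\dots,V_p$ be independent basic variables, and put $U_B=0$. Let the $\xi_j$ be further independent standard normal variables, clipped at $\pm1/\sigma$ in the bounded setting. For fixed labels, define
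$$x_j=\frac{\sqrt\rho}3\sum_{i=1}^B\chi_{ij}(U_{i-1}-U_i)+w_jV_j+\sigma\xi_j,\tag{16}$$
where $w_j>0$ makes the variance one.

For each $j$, the nonzero $\chi_{ij}$ form a run of values $1-q$, followed by at most one value $-q$. Telescoping gives the following fact.

> (∗) For every $t$, the sum $\sum_{i>t}\chi_{ij}(U_{i-1}-U_i)$ is a combination of $U_t,U_{t+1},\dots$ whose absolute coefficients sum to at most 2.

Hence $1/2\le w_j^2\le1$. The Gaussian design satisfies (C2), and the bounded design satisfies $|x_j|\le3$.

The expected number of predictors in a pool whose labels all equal one is at least $\lfloor p/G\rfloor q^l\ge2n^2$. With probability $1-o(1)$, every pool has at least $n^2$ of them. Give $n^2$ of them in each pool the coefficient $K/(Gn^2)$, and set the other coefficients to zero. For the exceptional labels, take $\beta_0=0$.

Outside the exceptional case, $\|\beta_0\|_1=K$ and $\|\beta_0\|_2\le K/n$. The chain in (16) telescopes, so
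$$E(x'\beta_0-c_0U_0)^2\le K^2/n^2,\qquad c_0=K\sqrt\rho\,(1-q)/(3G)\ge c/\sqrt n.\tag{17}$$

*Revealing one level per pass.* Bold letters denote vectors of $n$ sample values. Let $\omega_{\le t}$ be the labels at levels up to $t$, and put $w_j^{(t)}=E(w_j\mid\omega_{\le t})$. Let $X^{(t)}$ have columns
$$X^{(t)}_j=\frac{\sqrt\rho}3\sum_{i\le t}\chi_{ij}(\mathbf U_{i-1}-\mathbf U_i)+w_j^{(t)}\mathbf V_j .$$
Then $X_j=X_j^{(B)}+\sigma\boldsymbol\xi_j$, and $X^{(t)}$ is the average of $X^{(B)}$ over the labels above level $t$. We answer pass $t$ with $X^{(t)\prime}u/n$ if this is admissible, and exactly otherwise.

Call $j$ *live at $t$* if it has a label above level $t$ and the first such label is one. Given $\omega_{\le t}$, this has probability at most $q$. If $j$ is not live, all its coefficients in (16) take values determined by $\omega_{\le t}$. In particular, $|w_j-w_j^{(t)}|\le q$.

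Let $\mathcal E$ be the event that both of the following hold:

- all $\|\mathbf U_i\|_n$ and $\|\mathbf V_j\|_n$ are at most 3;
- for every $u$, fewer than $n$ indices satisfy $|\langle\mathbf V_j,u\rangle_n|>3\tau_n\|u\|_n$.

Each norm bound fails with probability at most $e^{-2n}$. If the second property fails, some signed sum of $n$ of the $\mathbf V_j$ has squared $\|\cdot\|_n$ norm above $9n\log p$. For a fixed signed sum, this squared norm is a sum of $n$ independent squares $Z_i^2$ with $Ee^{Z_i^2/4}\le\sqrt2$. A union bound gives probability at most $(2p)^n2^{n/2}p^{-9n/4}$. Thus $P(\mathcal E)=1-o(1)$.

*Two auxiliary experiments.* By padding and Gram–Schmidt orthogonalization, we may assume that the procedure makes exactly $T$ passes and $n^A$ projections in each of the $T+1$ resulting periods, with all projection vectors orthonormal. Let $P_1$ and $P_2$ be the joint laws of the labels, $\mathbf U$, $\mathbf V$ and the procedure's transcript in the following two experiments.

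In the first, $\xi$ is not clipped, the responses are drawn from $f(\cdot\mid c_0U_0)$, and pass $t$ is always answered by $X^{(t)\prime}u/n$. Clipping occurs with probability at most $2npe^{-2n}$. By (17) and Lemma 1, changing the responses costs $O(n^{-1/2})$ in total variation. So this experiment can be coupled to agree with the true one, except with probability $o(1)$, as long as its answers are admissible.

Under $P_1$, the vectors $\boldsymbol\xi_j$ enter only through the projections. By Gaussian rotation invariance, a projection returns $X^{(B)}v$ plus fresh $N(0,\sigma^2I)$ noise.

The second experiment differs in one respect: a projection made after $t$ passes returns $X^{(t)}v$ plus such noise. Under $P_2$, everything the procedure chooses after $t$ passes, up to and including its next pass vector, is a function of
$$\omega_{\le t},\quad\mathbf U_0,\dots,\mathbf U_t,\quad\mathbf V,\quad\text{and independent randomness}.\tag{18}$$

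Condition on $(\mathbf U,\mathbf V)\in\mathcal E$. Given $\omega_{\le t}$, the columns of $X^{(B)}-X^{(t)}$ are independent and centered. Each column of $X^{(B)}$ has Euclidean norm at most $5\sqrt n$, and equals a fixed vector with probability at least $1-q$. Its total variance is therefore at most $100nq$. By (18), each projection vector $v$ chosen after $t$ passes satisfies $E_2\|(X^{(B)}-X^{(t)})v\|_2^2\le100nq$. The chain rule gives, conditionally,
$$\mathrm{KL}(P_2,P_1)\le(T+1)n^A\,\frac{100nq}{2\sigma^2}=\frac{200(T+1)}n=o(1).$$
By Pinsker's inequality, $P_1$ and $P_2$ differ by $o(1)$ in total variation.

*Checking admissibility.* Normalize the vector of pass $t$ so that $\|u\|_n=1$. The error in coordinate $j$ is
$$\frac{\sqrt\rho}3\sum_{i>t}\chi_{ij}\langle\mathbf U_{i-1}-\mathbf U_i,u\rangle_n+(w_j-w_j^{(t)})\langle\mathbf V_j,u\rangle_n+\sigma\langle\boldsymbol\xi_j,u\rangle_n .$$

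Under $P_2$, the vector $u$ and the labels are jointly independent of $\mathbf U_t,\mathbf U_{t+1},\dots$, by (18). By (∗), the first term is conditionally sub-Gaussian with variance proxy $4/(9n)$. It is at most $2\tau_n$ in absolute value for all $j$ and $t$, except with probability $2Tp^{-7/2}$.

On $\mathcal E$, fewer than $n$ indices have $|\langle\mathbf V_j,u\rangle_n|>3\tau_n$. Under $P_2$ they are chosen independently of the labels above level $t$. Except with probability $Tnq$ over all passes, none of them is live at $t$. The second term is then at most $\max\{3\tau_n,3q\}=3\tau_n$ in absolute value.

These two bounds transfer to $P_1$ at a cost of $o(1)$. In the first experiment, the third term is at most $\sigma\max_j\|\boldsymbol\xi_j\|_n\le3\sigma\le\tau_n$ with probability $1-o(1)$. So all answers are admissible with probability $1-o(1)$, and the true experiment is within $o(1)$ of $P_2$.

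*Bounding the approximation error.* Let $Q_R$ be the orthogonal projector onto the row space of $R$. Under $P_2$, given $\omega_{\le T}$ and the transcript, the entries of $\chi_{T+1}$ are independent and centered, with variances at most $q$. Hence $E_2\|Q_R\chi_{T+1}\|_2^2\le n^Aq$. In the true experiment, it follows that $\|Q_R\chi_{T+1}\|_2\le1$ with probability $1-o(1)$.

On this event, take any $\beta$ in the row space of $R$. Put $W=x'(\beta-\beta_0)$ for a new observation $x$. The sum $U_0+\dots+U_T$ is uncorrelated with $U_{i-1}-U_i$ unless $i=T+1$. Its covariance with $W$ is therefore $\sqrt\rho\,\chi_{T+1}'\beta/3-c_0$. The Cauchy–Schwarz inequality and the independence of $U$ and $V$ give
$$EW^2\ge\frac{(\sqrt\rho\,\chi_{T+1}'\beta/3-c_0)^2}{T+1}+\frac12\|\beta-\beta_0\|_2^2 .$$
If $\|\beta\|_2\le c_0$, the first term is at least $4c_0^2/\{9(T+1)\}$. Otherwise the second is at least $c_0^2/8$, since $\|\beta_0\|_2\le K/n\le c_0/2$. In both cases
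$$EW^2\ge c\,c_0^2/T\ge c\rho\,l^2/T^3\ge c\rho g_T .$$

By Lemma 1(b), every density in the compressed model has $d^2(f,f_0)\ge c\rho g_T$. This holds with probability $1-o(1)$ on average over the labels. It therefore holds with probability at least $3/4$ for some fixed labels, which proves (a).

*Proof of (b).* We first bound the residual vectors uniformly over $S$. In both settings, the variables $x_j\ell'(y,x'\beta_0)$ are centered and uniformly sub-exponential. With probability $1-o(1)$, Bernstein's inequality gives $\|\nabla F(\beta_0)\|_\infty\le C\tau_n$, and Chebyshev's inequality shows that the residual $u^0$ at $\beta_0$ has $\|u^0\|_n\le C$.

On the event of Lemma 3, $\Delta(S)\le\Delta(\emptyset)\le C$ for every $S$. By (8), $v=\hat\beta_S-\beta_0$ satisfies $\tau_n\|v\|_1\le C$. Convexity and smoothness of $\ell$ then give
$$\|u-u^0\|_n^2\le2\kappa\{F(\hat\beta_S)-F(\beta_0)-\nabla F(\beta_0)'v\}\le C .$$
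Thus $\|u\|_n\le C_4$ for all $S$, where $C_4\ge1$ does not depend on $\tau$.

If $6C_4\tau_n>1$, the claim is trivial because $d^2\le2$. Otherwise take $\tau=6C_4\tau_n$, so that admissible errors are at most $\tau$. By Lemma 4, on a likely event the method reads at most $CN/\varepsilon^2\le Cn^{1+\alpha}\le n^2$ columns outside the passes. Each column costs one projection, and we stop the method if it exceeds this budget. Theorems 1 and 2 complete the proof. ∎

### 5.4 Proof of Result 1

Let $Z$ and $Z'$ be centered random signs with $EZZ'=1/2$. Set
$$x_1=\dots=x_{p-1}=Z,\qquad x_p=Z',\qquad y\mid x\sim N(Z-Z'/2,\,1).$$
We may take $\|\beta_0\|_1=3/2$. The covariances of $y$ with $Z$ and $Z'$ are $3/4$ and $0$.

MD include predictor $j$ with probability $(|\hat r_j|/\max_i|\hat r_i|)^\delta$, where $\hat r_j$ is its sample correlation with $y$ and $\delta>0$ is fixed. Almost surely, this probability is eventually one for all $j<p$, and tends to zero for $j=p$.

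Take $p=n^2$, $m_n=k_n=\lceil\log n\rceil$ and $\varepsilon_n^2=n^{-1/2}$. Their hypotheses hold for the following reasons.

- (A1) holds with limit $|\operatorname{corr}(y,Z)|^\delta>0$.
- (A2) holds because eventually only two screened sets have positive probability, and they have different sizes.
- (A3) holds because the design has rank at most two.
- Conditions (i)–(iii) hold because their left sides are $O(\log^2n)$. In (iii) we use the envelope from MD's proof, which is $D(h)=h^2$ for this model.

With probability tending to one, $x_p$ is discarded. Every available linear predictor then has the form $\zeta Z$. Its absolute error is $|\zeta-1/2|$ with probability $3/4$ and $|\zeta-3/2|$ with probability $1/4$. One of these two values is at least $1/2$. Hence
$$d^2(f,f_0)\ge\tfrac14\cdot2(1-e^{-1/32})>1/100$$
throughout the support of the posterior. ∎
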